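# Certifying Leave-One-Out: Error Bounds for Arbitrary Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of a learned hypothesis is usually measured in one of two ways. A test set of $k$ examples gives a guarantee for every learning algorithm, with a margin of order $1/\sqrt k$. Leave-one-out cross-validation withholds almost nothing, but its guarantees assume that the algorithm is stable. We show that a small change makes leave-one-out valid for every algorithm, distribution and bounded loss. The margin is $\ln(1/\delta)/k$ when $k$ examples are discarded, which is optimal up to a constant factor.

As a consequence, the hypothesis trained on all $\ell$ examples has a confidence interval that needs only $O(\sqrt\ell)$ further examples. For binary classification these can be unlabelled. The interval is always valid, and it has the optimal length $O(1/\sqrt\ell)$ when the algorithm happens to have hypothesis stability $O(1/\ell)$. The same method gives full conformal prediction a training-conditional guarantee with no stability assumption.

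**Key words and phrases.** Machine learning, PAC learning, leave-one-out, cross-validation, hold-out estimates, algorithmic stability, confidence intervals, conformal prediction.

## 1 Introduction

Auer, Long and Srinivasan [3] obtained the optimal PAC bound for rectangles by turning a leave-one-out argument into a high-probability one. They wrote the $p$th moment of the error as the probability that $p$ withheld examples are all misclassified, and then counted the ways this can happen. As they note, the first step works for any algorithm. The count is special to the closure algorithm and to noiseless labels.

Most algorithms in use have no such analysis. An example is any heuristic for learning from dependent multiple-instance examples, a problem shown in [3] to be as hard as learning DNF. The error of such an algorithm has to be measured. We show that leave-one-out measurements can take the place of the count, and give a high-probability guarantee for any algorithm. We do not address the pseudorandomness questions of [3].

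**(a) Leave-one-out bounds for arbitrary algorithms.** Whether a small leave-one-out error implies a small error with high probability is a question that goes back to Vapnik and Chervonenkis (see [1]). In general it does not. Suppose the labels are fair coins and the algorithm predicts the parity of its training labels. Its error is $1/2$, yet its leave-one-out estimate is $0$ on half of all samples (cf. [13]).

The known guarantees therefore assume stability [16, 10, 13, 8, 11, 5] or a compression structure [9]. Stability cannot be verified by black-box tests unless one has data for many independent training sets [14]. Without assumptions one can use a test set, cross-validation with folds of size $k$, or progressive validation [7]. For hypotheses trained on all but $k$ examples, each of these guarantees a margin of order $\sqrt{\ln(1/\delta)/k}$ at constant error rates.

Our procedure computes the leave-one-out estimate, discards one random example *that was predicted correctly*, and repeats this $k$ times. With probability $1-\delta$, the average error of the $k$ resulting hypotheses is at most

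$$\text{(the largest of the $k$ estimates)}+\frac{\ln(1/\delta)}{k}.$$

No assumption is made on the algorithm or the noise. We also show that no black-box method improves the margin by more than a constant factor.

The closest earlier argument is that of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [2], who also average over nested subsamples. They start from a worst-case leave-one-out bound, remove up to three quarters of the sample without looking at it, and lose a constant factor in the error. Our weights resemble the Rosenbluth weights of Monte Carlo simulation [17].

**(b) The error of the algorithm's own hypothesis.** We next give a confidence interval for the error of the ordinary hypothesis, trained on all $\ell$ examples. It uses $k$ further examples and at most $3\ell+1$ runs of the algorithm, and it is valid for every algorithm.

If the algorithm has hypothesis stability $\gamma$, the length is $O(\ln(1/\delta)/k)$ for $k$ up to order $(\gamma+1/\ell)^{-1/2}$. Nearest-neighbour rules with a fixed number of neighbours have $\gamma=O(1/\ell)$. For them, $O(\sqrt\ell)$ extra examples give the order of precision of a test set of size $\ell$.

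We pass from an average of hypotheses to a single one by measuring their disagreement, an idea due to Kääriäinen [12]. He combines it with ordinary cross-validation. With folds of size $g$, the two terms of that bound have orders $g^{-1/2}$ and $g\gamma$. For $\gamma=O(1/\ell)$ this guarantees $\ell^{-1/3}$, where we obtain $\ell^{-1/2}$.

**(c) Prediction sets.** Full conformal prediction [19] misses the true label with probability at most $\alpha$, on average over the training sample. A user has only one sample, and wants a guarantee conditional on it. Sample splitting provides one [18]. Bian and Barber [6] proved that full conformal prediction and the jackknife+ do not, and Liang and Barber [15] recovered guarantees under stability. We show that after $k$ examples are discarded as in (a), the conditional miscoverage is at most $\alpha+\ln(1/\delta)/k$ for every score function.

## 2 Definitions

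Examples are drawn independently from a distribution $D$ on a measurable space. A *sample* is a finite multiset of examples, and $T-z$ is $T$ with one copy of $z$ removed. A *learning algorithm* $A$ maps samples to hypotheses.

The *loss* of $h$ on $z$ is $\lambda(h,z)\in[0,1]$, and we assume that $\lambda(A(T),z)$ is measurable in $(T,z)$. Define

$$\mathbf{er}(h)=\mathbf E_{z\sim D}\,\lambda(h,z),\qquad \mathbf{loo}(T)=\frac1{|T|}\sum_{z\in T}\lambda(A(T-z),z).$$

Randomized and order-dependent algorithms fit this form. Fix the algorithm's coins, attach an independent uniform key to each example, and present the examples in the order of their keys.

We use the conventions $1/0=\infty$ and $0\cdot\infty=0$, and the inequality

$$\ln(1+u)\ge u-u^2\qquad(u\ge-1/2). \tag{1}$$

## 3 Leave-one-out bounds for arbitrary algorithms

Let $S=(z_1,\dots,z_\ell)\sim D^\ell$. For $I\subseteq\{1,\dots,\ell\}$, let $S_I$ be the subsample indexed by $I$.

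**Definition 1** A *black-box procedure with budget $k$* may toss coins and read any of the numbers $\lambda(A(S_I),z_i)$. It outputs a number $B$ and a distribution $\pi$ on the sets $I$ with $|I|\ge\ell-k$. Put $\bar p=\sum_I\pi(I)\,\mathbf{er}(A(S_I))$. The procedure is *$\delta$-valid* if $\Pr(\bar p>B)\le\delta$ for every example space, distribution, loss and algorithm.

Thus $\bar p$ is the error of the rule that draws a fresh $I$ from $\pi$ for each prediction. If the loss is convex in the prediction, $\bar p$ also bounds the error of the averaged prediction.

**Theorem 2** Let $1\le k\le\ell$. There is a black-box procedure that removes one example at a time, producing $S=S_0\supset S_1\supset\dots\supset S_k$, with the following property. Put $L_j=\mathbf{loo}(S_{j-1})$. For every $A$, $D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\frac1k\sum_{j=1}^k\mathbf{er}(A(S_j))\ \le\ 1-\Big(\delta\prod_{j=1}^k(1-L_j)\Big)^{1/k}\ \le\ \max_jL_j+\frac{\ln(1/\delta)}k. \tag{2}$$

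### 3.1 The algorithm

The procedure has two more parameters, $\beta\in(0,1]$ and a positive integer $m$. Theorem 2 uses $\beta=1$ and $m=\ell$, and Section 4 uses other values.

> **Peel**$(S,k,m,\beta)$
>
> Set $S_0:=S$. For $j=1,\dots,k$:
>
> 1. Choose a uniformly random set $C$ of $\min\{m,|S_{j-1}|\}$ members of $S_{j-1}$.
> 2. For each $z\in C$ compute $\lambda_z:=\lambda(A(S_{j-1}-z),z)$. Let $L_j$ be the mean of these losses.
> 3. Choose $z_j^*\in C$ with probability proportional to $1-\beta\lambda_z$, or uniformly if all these weights vanish.
> 4. Set $S_j:=S_{j-1}-z_j^*$ and $h_j:=A(S_j)$.

The procedure runs $A$ at most $km$ times. Write $p_j=\mathbf{er}(h_j)$ and $\bar p=\frac1k\sum_jp_j$.

### 3.2 Analysis of the algorithm

After one round, the remaining examples are no longer independent draws from $D$. The next lemma gives a weight that corrects for this.

**Lemma 3** Run one round of Peel on $T\sim D^s$, obtaining the mean loss $L$ and the reduced sample $T'$. For every measurable $F$ from samples of size $s-1$ to $[0,\infty]$,

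$$\mathbf E\big[(1-\beta L)F(T')\big]=\mathbf E_{R\sim D^{s-1}}\big[(1-\beta\,\mathbf{er}(A(R)))\,F(R)\big].$$

**Proof:** Fix $T$ and $C$. The weights sum to $|C|(1-\beta L)$, so for $z\in C$,

$$(1-\beta L)\Pr(z\text{ is removed})=\frac{1-\beta\lambda_z}{|C|}.$$

This also holds when all the weights vanish. Each member of $T$ lies in $C$ with probability $|C|/s$. Hence

$$\mathbf E\big[(1-\beta L)F(T')\mid T\big]=\frac1s\sum_{z\in T}\big(1-\beta\lambda(A(T-z),z)\big)F(T-z).$$

By symmetry the $s$ terms have the same expectation. In the term of the last example drawn, $z$ is independent of $T-z$. Integrating over $z$ gives the result. □

Define $M_0=1$ and

$$M_j=\prod_{i=1}^j\frac{1-\beta L_i}{1-\beta p_i}.$$

**Lemma 4** For $0\le j\le k$ and every measurable $F\ge0$,

$$\mathbf E[M_jF(S_j)]\le\mathbf E_{R\sim D^{\ell-j}}F(R).$$

**Proof:** We use induction on $j$, the case $j=0$ being trivial. For a sample $T$ of size $\ell-j+1$, let $G(T)$ be the expectation of

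$$\frac{1-\beta L}{1-\beta\,\mathbf{er}(A(T'))}\,F(T')$$

over one round started from $T$. Round $j$ depends on the past only through $S_{j-1}$, so

$$\mathbf E[M_jF(S_j)]=\mathbf E[M_{j-1}G(S_{j-1})]\le\mathbf E_{T\sim D^{\ell-j+1}}G(T).$$

Apply Lemma 3 to the function $F(R)/(1-\beta\,\mathbf{er}(A(R)))$. It shows that the last expression is at most $\mathbf E_{R\sim D^{\ell-j}}F(R)$. □

**Lemma 5** Define $B$ by $1-\beta B=\big(\delta\prod_j(1-\beta L_j)\big)^{1/k}$. Then $\Pr(\bar p>B)\le\delta$.

**Proof:** If $\bar p>B$, the inequality of arithmetic and geometric means gives

$$\prod_j(1-\beta p_j)\le(1-\beta\bar p)^k<\delta\prod_j(1-\beta L_j),$$

and so $M_k>1/\delta$. Lemma 4 with $F=1$ gives $\mathbf EM_k\le1$. Now apply Markov's inequality. □

**Proof of Theorem 2:** Use Lemma 5 with $\beta=1$ and $m=\ell$. The second inequality in (2) follows from $\delta^{1/k}\ge1-\ln(1/\delta)/k$. □

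Discarding correctly predicted examples tends to raise the later estimates, and this limits the useful size of $k$. Suppose that the *total* leave-one-out loss does not grow during the run. The user can check this, and it always holds for a fixed hypothesis. Then $L_j\le\ell L_1/(\ell-j+1)$. For fixed $L_1<1$ and $k=o(\ell)$, the middle expression of (2) is at most

$$L_1+(1-L_1)\frac{\ln(1/\delta)}k+L_1\frac k{2\ell}+O(k^2/\ell^2).$$

For $k\sim\sqrt{2\ell\ln(1/\delta)}$, this exceeds $L_1$ by $(1+o(1))\sqrt{\ln(1/\delta)/(2\ell)}$. That is Hoeffding's margin for a fresh test set of size $\ell$, including the constant.

Theorem 2 also contains the rates of [3] and [2]. Suppose $A$ never makes more than $d$ leave-one-out mistakes; the closure algorithm for boxes in $\mathbf R^n$ has $d=2n$. Then $k=\lceil\ell/2\rceil$ gives $\bar p\le2(d+\ln(1/\delta))/\ell$.

### 3.3 The necessity of discarding examples

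The bound (2) pays a factor $\delta^{1/k}$ in accuracy. Every valid procedure pays a factor of this form, on every algorithm, however stable.

**Theorem 6** Let $\ell\ge2$ and $1\le k\le\ell$. For every $\delta$-valid black-box procedure with budget $k$, every $A$ and $D$, and every $t>0$,

$$\Pr\big(1-B>e^{-t/(4k)}(1-\bar p)\big)\le\delta e^t.$$

In particular, if $\delta<1/2$, then with probability at least $1/2$,

$$B-\bar p\ge(1-\bar p)\big(1-(2\delta)^{1/(4k)}\big).$$

**Proof:** We build a worse algorithm that the procedure sometimes cannot tell from $A$.

Give each example an independent uniform tag in $\{1,\dots,N\}$, where $N$ is large. Let $q=\lceil\ell/(2k)\rceil$. Let $G$ be a random $q$-uniform hypergraph on the tags, in which each $q$-set is independently absent with probability $\exp(-t/\binom\ell q)$.

For a sample $T$ with tag set $Q$, let $W(T)$ be the set of tags outside $Q$ that form an edge with some $q-1$ members of $Q$. Let $A_G(T)$ have loss $1$ on examples with a tag in $W(T)$, and the loss of $A(T)$ elsewhere. Then

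$$1-\mathbf{er}(A_G(T))=\big(1-\mathbf{er}(A(T))\big)\big(1-|W(T)|/N\big). \tag{3}$$

As $N\to\infty$, the tags of $S$ are distinct with probability $1-o(1)$. Fix such tags. With probability $e^{-t}$ they span no edge of $G$. In that case the procedure reads the same numbers for $A_G$ as for $A$, and with the same coins it gives the same output.

Now let $|I|\ge\ell-k$. Each tag not occurring in $S$ lies outside $W(S_I)$ with probability $\exp\big(-t\binom{|I|}{q-1}/\binom\ell q\big)$. These events are independent for different tags, and are independent of the edges spanned by the tags of $S$. Moreover,

$$\frac{\binom{|I|}{q-1}}{\binom\ell q}\ge\frac q\ell\cdot\frac{\binom{\ell-k}{q-1}}{\binom{\ell-1}{q-1}}\ge\frac q\ell\Big(1-\frac{(k-1)(q-1)}{\ell-1}\Big)\ge\frac q{2\ell}\ge\frac1{4k}.$$

The second inequality is a union bound for a random $(q-1)$-subset of an $(\ell-1)$-set meeting $k-1$ given points.

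Fix $\zeta>0$. By the law of large numbers, with probability $1-o(1)$ all such $I$ satisfy $1-|W(S_I)|/N\le e^{-t/(4k)}+\zeta$.

Let $E$ be the event that the output for $A$ satisfies $1-B>(e^{-t/(4k)}+\zeta)(1-\bar p)$. It is independent of the tags and of $G$. If $E$ and the events above all occur, (3) shows that the bound $B$ is false for $A_G$. The procedure is valid for each fixed $G$, so

$$\delta\ge(1-o(1))\,e^{-t}\Pr(E).$$

Let $N\to\infty$ and then $\zeta\to0$. For the last statement take $t=\ln(1/(2\delta))$. □

## 4 The error of the algorithm's own hypothesis

In this section $1\le k\le\ell/2$, $h=A(S)$ and $p=\mathbf{er}(h)$. We use the classical notion of hypothesis stability [16, 10, 8].

**Definition 7** $A$ is *$\gamma$-stable* for $D$ if, whenever $\ell-k\le s\le\ell$,

$$\mathbf E\,\big|\lambda(A(z_1,\dots,z_s),z)-\lambda(A(z_1,\dots,z_{s-1}),z)\big|\le\gamma,$$

where $z_1,\dots,z_s,z$ are independent draws from $D$.

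For example, the $K$-nearest-neighbour rule is $(2K/\ell)$-stable for every $D$. Indeed, $z_s$ is among the $K$ nearest neighbours of $z$ with probability at most $K/s$.

**Theorem 8** There is a procedure that takes $S$, $k$ further independent examples and $\delta\in(0,1)$, runs $A$ at most $3\ell+1$ times, and outputs an interval $J$ with these properties.

(i) For every $A$ and $D$, $\ \Pr(\mathbf{er}(A(S))\in J)\ge1-\delta$.

(ii) If $A$ is $\gamma$-stable for $D$, then $J$ has length at most $24\ln(4/\delta)/k$ with probability at least $1-\delta-80k\sqrt{\gamma+1/\ell}$.

For binary classification with the zero-one loss, the further examples need no labels.

Take $k$ to be a small multiple of $(\gamma+1/\ell)^{-1/2}$. For fixed $\delta$, the length is then $O(\sqrt{\gamma+1/\ell})$. This is the order of the classical bound for leave-one-out [10, 8], which is valid only if the stability assumption is true. Here a wrong guess of $\gamma$ can lengthen the interval but cannot invalidate it.

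For errors bounded away from $1$, Theorem 6 with sample size $\ell+k$ shows that the order $1/k$ is optimal. Also, no interval can have length $o(1/\sqrt\ell)$ in general, since for a fixed hypothesis the task is to estimate the bias of a coin.

### 4.1 The procedure and its validity

Let $a=\ln(4/\delta)$. Run Peel with $\beta=1/2$ and $m=\lceil\ell/k\rceil$. Let $B$ be the bound of Lemma 5 at level $\delta/4$, so that

$$2-B=\Big(e^{-a}\prod_j(2-L_j)\Big)^{1/k}.$$

Let $z'_1,\dots,z'_k$ be the further examples, and put

$$X_j=\lambda(h,z'_j)-\lambda(h_j,z'_j),\qquad W_j=X_j+\tfrac12X_j^2,\qquad U=B+\frac1k\sum_jW_j+\frac{2a}k.$$

In binary classification, $X_j^2$ indicates whether $h$ and $h_j$ disagree on $z'_j$, which does not depend on the label. In the unlabelled case we therefore use $W_j=\frac32X_j^2$. In both cases $W_j\ge X_j+\frac12X_j^2$.

Repeat the computation with the loss $1-\lambda$ to get $U'$, and output $J=[1-U',U]$. The number of runs of $A$ is at most $2km+1\le3\ell+1$.

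Given $S$ and the run of Peel, the $X_j$ are independent with means $\mu_j=p-p_j$. Let $v_j$ be their conditional second moments. Put $\bar\mu=\frac1k\sum_j\mu_j$ and $V=\frac1k\sum_jv_j$.

**Proof of Theorem 8(i):** By (1), $e^{-W_j/2}\le1-X_j/2$, and the right side has conditional mean at most $e^{-\mu_j/2}$. Hence

$$\mathbf E\exp\Big(\tfrac12\sum_j(\mu_j-W_j)\Big)\le1.$$

So, except with probability $\delta/4$, we have $\bar\mu\le\frac1k\sum_jW_j+2a/k$. By Lemma 5, $\bar p\le B$ except with probability $\delta/4$. Since $p=\bar p+\bar\mu$, we get $\Pr(p>U)\le\delta/2$. In the same way, $\Pr(1-p>U')\le\delta/2$. □

### 4.2 The length of the interval

Stability is a property of independent samples, and the samples $S_j$ are not independent draws from $D$. Lemma 4 compares the two for as long as $M_j$ is not small. That comparison in turn shows that $M_j$ is unlikely to become small.

Let $\tau$ be the first $j$ with $M_j<1/e$, and let $\tau=\infty$ if there is none.

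**Lemma 9** Let $1\le j\le k$, $s=\ell-j+1$ and $T=(z_1,\dots,z_s)\sim D^s$. For every measurable $\Phi\ge0$,

$$\mathbf E\big[\mathbf 1_{\tau\ge j}\,\Phi(S_{j-1},z_j^*)\big]\le2e\,\mathbf E\,\Phi(T,z_s).$$

**Proof:** The weights lie in $[1/2,1]$. So, given the past, each member of $S_{j-1}$ is removed with probability at most $2/s$. Also $\mathbf 1_{\tau\ge j}\le eM_{j-1}$. Apply Lemma 4 at step $j-1$ to $F(T)=\frac1s\sum_{z\in T}\Phi(T,z)$. □

Measure the accuracy of ordinary leave-one-out by

$$\epsilon=\max_{\ell-k<s\le\ell}\mathbf E\,\big|\mathbf{loo}(z_1,\dots,z_s)-\mathbf{er}(A(z_1,\dots,z_{s-1}))\big|.$$

**Lemma 10** $\Pr(\tau\le k)\le11k\epsilon+2k/m$.

**Proof:** Put $\bar L_j=\mathbf{loo}(S_{j-1})$ and $Y_j=(L_j-\bar L_j)/(2-\bar L_j)$. Then $Y_j\le1/2$. Given the first $j-1$ rounds, $Y_j$ has mean $0$ and second moment at most $1/(4m)$. By (1), and since $\ln$ is $1$-Lipschitz on $[1,2]$,

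$$\ln\frac{M_{j-1}}{M_j}=\ln\frac{2-p_j}{2-\bar L_j}-\ln(1-Y_j)\le|\bar L_j-p_j|+Y_j+Y_j^2.$$

If $\tau\le k$, summing up to $\tau$ shows that $\Sigma_1+\Sigma_2>1$, where

$$\Sigma_1=\sum_{j=1}^k\mathbf 1_{\tau\ge j}\big(|\bar L_j-p_j|+Y_j^2\big),\qquad\Sigma_2=\sum_{j=1}^k\mathbf 1_{\tau\ge j}Y_j.$$

Lemma 9 gives $\mathbf E\Sigma_1\le2ek\epsilon+k/(4m)$. The terms of $\Sigma_2$ are martingale differences, so $\mathbf E\Sigma_2^2\le k/(4m)$. Therefore

$$\Pr(\Sigma_1>\tfrac12)+\Pr(\Sigma_2>\tfrac12)\le4ek\epsilon+\frac k{2m}+\frac km.\qquad\square$$

**Lemma 11** Except with probability $\delta/4$, if $\tau>k$ then $U-p\le5V+(6a+2)/k$.

**Proof:** Write $2-p_j=(2-p)(1+u_j)$, where $u_j=\mu_j/(2-p)\ge-1/2$. If $\tau>k$ then $M_k\ge1/e$, and (1) gives

$$
\begin{aligned}
2-B&\ge e^{-(a+1)/k}\prod_j(2-p_j)^{1/k}\\
&\ge(2-p)\Big(1+\frac1k\sum_j(u_j-u_j^2)-\frac{a+1}k\Big).
\end{aligned}
$$

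Since $(2-p)u_j^2\le\mu_j^2\le v_j$, it follows that

$$B\le p-\bar\mu+V+\frac{2(a+1)}k. \tag{4}$$

We claim that the conditional mean of $e^{W_j/2}$ is at most $\exp(\mu_j/2+2v_j)$.

- With labels, use $e^x\le1+x+x^2$ for $x\le1$, together with $W_j^2\le\frac94X_j^2$. The mean is at most $1+\mu_j/2+\frac{13}{16}v_j$.
- Without labels, the mean is $1+(e^{3/4}-1)v_j$, and $|\mu_j|\le v_j$.

By Markov's inequ, except with probability $e^{-a}=\delta/4$,

$$\frac1k\sum_jW_j\le\bar\mu+4V+\frac{2a}k.$$

Add this to (4) and use the definition of $U$. □

Lemmas 10 and 11 do not use stability. They show that the interval is short whenever ordinary leave-one-out is accurate on average and the losses of the $h_j$ are close to those of $h$ in mean square. Stability ensures both conditions. The first follows from a variant of the classical variance estimate [16, 10].

**Lemma 12** If $A$ is $\gamma$-stable for $D$, then $\epsilon\le3\sqrt{\gamma+1/\ell}$.

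**Proof:** See Appendix A. □

**Proof of Theorem 8(ii):** Put $h_0=h$. Since the losses lie in $[0,1]$, the triangle inequality gives

$$V\le\sum_{j=1}^k\mathbf E_z\,|\lambda(h_{j-1},z)-\lambda(h_j,z)|.$$

By Lemma 9, $\mathbf E[\mathbf 1_{\tau>k}V]\le2ek\gamma$. So $\Pr(\tau>k\text{ and }V>1/k)\le6k^2\gamma$. Lemmas 10 and 11, with $a\ge\ln4$, now give

$$U-p\le\frac{6a+7}k\le\frac{12a}k$$

except with probability $\delta/4+11k\epsilon+2k^2/\ell+6k^2\gamma$.

The same bound holds for $U'-(1-p)$, and the two differences add up to the length of $J$. Put $\eta=k\sqrt{\gamma+1/\ell}$; we may assume $\eta\le1$. By Lemma 12, the total failure probability is at most $\delta/2+66\eta+12\eta^2\le\delta+80\eta$. □

Because validity is unconditional, an unstable algorithm cannot win a comparison by producing a flattering estimate.

**Corollary 13** Given algorithms $A_1,\dots,A_N$, apply Theorem 8 to each with $\delta/N$ in place of $\delta$. Let $\hat h$ be the hypothesis whose interval has the smallest upper endpoint. If $A_1$ is $\gamma$-stable for $D$, then, whatever the other algorithms are,

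$$\mathbf{er}(\hat h)\le\mathbf{er}(A_1(S))+\frac{24\ln(4N/\delta)}k$$

with probability at least $1-2\delta-80k\sqrt{\gamma+1/\ell}$.

**Proof:** With this probability, all the intervals are correct and that of $A_1$ has length at most $24\ln(4N/\delta)/k$. Then $\mathbf{er}(\hat h)$ is at most the upper endpoint for $A_1$. □

## 5 Prediction sets

Now examples are pairs $z=(x,y)$. A hypothesis $\Gamma$ assigns a set of labels to each $x$, and its loss is $1$ if $y\notin\Gamma(x)$ and $0$ otherwise. Thus $\mathbf{er}(\Gamma)$ is the miscoverage conditional on the training data.

Fix $\alpha\in(0,1)$ and any measurable score $\sigma(z,T)$, for instance the residual at $z$ of a model fitted to $T$. Call $z\in T$ an *outlier of $T$* if at most $\alpha|T|$ members $z'$ of $T$ have $\sigma(z',T)\ge\sigma(z,T)$. The full conformal predictor [19] is

$$\Gamma_R(x)=\{y:(x,y)\text{ is not an outlier of }R+(x,y)\}.$$

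**Theorem 14** Let $1\le k\le\ell$ and $S_0\sim D^\ell$. Obtain $S_j$ from $S_{j-1}$ by removing a uniformly random member that is not an outlier of $S_{j-1}$. For each test point, predict with $\Gamma_{S_j}$ for a uniformly random $j\in\{1,\dots,k\}$.

For every score and every $D$, with probability at least $1-\delta$ over $S_0,\dots,S_k$, the miscoverage of this rule is at most

$$1-(1-\alpha)\delta^{1/k}\le\alpha+\frac{\ln(1/\delta)}k.$$

**Proof:** Let $A(R)=\Gamma_R$. The leave-one-out loss of $z\in T$ is $1$ exactly when $z$ is an outlier of $T$, so the process is Peel with $\beta=1$ and $m=\ell$. Applying the definition to an outlier of least score shows that $T$ has at most $\alpha|T|$ outliers. Hence every $L_j\le\alpha$, and Theorem 2 applies. □

Forming the samples $S_j$ takes $k$ fits of the model. To see the cost in the size of the sets, suppose that the scores are distinct and do not depend on $T$. The highest scores then survive each round, and $\Gamma_{S_j}$ is the original predictor at level $\alpha(1-j/(\ell+1))$. With $k$ of order $\sqrt\ell$, both this change and the margin are $O(1/\sqrt\ell)$, and every fit uses all but $O(\sqrt\ell)$ of the data.

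Theorem 2 applies in the same way to the jackknife+. The proof of [4, Theorem 1] shows that its leave-one-out miscoverage is at most $2\alpha$ on every sample. Running Peel on it therefore gives conditional miscoverage at most $2\alpha+\ln(1/\delta)/k$ with probability at least $1-\delta$.

## A Proof of Lemma 12

We may assume $\gamma\le1$. Fix $s$ with $\ell-k<s\le\ell$, and let $T=(z_1,\dots,z_s)\sim D^s$. For $i\ne j$ put $g_i=A(T-z_i)$ and $g_{ij}=A(T-z_i-z_j)$, and define

$$\xi_i=\lambda(g_i,z_i)-\mathbf{er}(g_i),\qquad\xi_i^j=\lambda(g_{ij},z_i)-\mathbf{er}(g_{ij}).$$

Both variables have mean zero given all the examples other than $z_i$, and $\xi_i^j$ does not depend on $z_j$. Hence $\mathbf E\,\xi_i^j\xi_j=\mathbf E\,\xi_i\xi_j^i=\mathbf E\,\xi_i^j\xi_j^i=0$. By the Cauchy–Schwarz inequality and symmetry,

$$
\begin{aligned}
\mathbf E\,\xi_i\xi_j&=\mathbf E\,(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\mathbf E\,(\xi_i-\xi_i^j)^2\\
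&\le\mathbf E\,\big(\lambda(g_i,z_i)-\lambda(g_{ij},z_i)\big)^2\le\gamma.
\end{aligned}
$$

The last step uses stability at size $s-1$. Since $\mathbf E\,\xi_i^2\le1/4$ and $s>\ell/2$,

$$\mathbf E\,\Big|\mathbf{loo}(T)-\frac1s\sum_i\mathbf{er}(g_i)\Big|=\mathbf E\,\Big|\frac1s\sum_i\xi_i\Big|\le\sqrt{\gamma+1/\ell}.$$

Stability at size $s$ gives $\mathbf E\,|\mathbf{er}(g_i)-\mathbf{er}(A(T))|\le\gamma$ for each $i$. Hence

$$\mathbf E\,\Big|\frac1s\sum_i\mathbf{er}(g_i)-\mathbf{er}(g_s)\Big|\le2\gamma\le2\sqrt\gamma.$$

Adding the two bounds proves the lemma. □
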